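# An asymptotically sharp Aldous–Shepp inequality for level homogeneous Markov chains and the limits of MDP compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite decision independent subset of a Markov decision process (MDP) can be eliminated without changing the mean reward rate. We examine how many states have to be kept when the variance of the reward also matters.

The subset is assumed to be level homogeneous, with $m$ phases, upward jumps of at most $b$ levels and arbitrary downward jumps, and to be entered in one of its lowest $b$ levels. For fixed $b$ and $m\to\infty$, we prove that the infimum of the squared coefficient of variation of its sojourn time is $(4+o(1))/(bm^2)$. The case $b=1$ contains the quasi-birth-death and the G/M/1-type processes.

Consequently, for MDPs with one decision state and a constant reward rate in the subset, $(b/4+o(1))m^2$ states are sufficient, and in the worst case necessary, for a replacement of the subset that preserves the mean-variance optimal decisions for every decision set and variance penalty.

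**Keywords:** Markov decision process, state space reduction, QBD process, busy period, coefficient of variation, loop erasure.

## 1 Introduction

In many MDPs of queueing origin, decisions are made only in a finite subset $S_U$ of the states, while the remaining subset $S_D$ is infinite but has a regular structure. For the average reward criterion such models have exact finite equivalents. Leizarowitz and Shwartz [8] construct one with $2|S_U|$ states. Mészáros and Telek [9] keep only the states of $S_U$, and compute the parameters of the compressed MDP when $S_D$ is of M/G/1-type or G/M/1-type. Their method replaces the sojourn times by exponential ones with the same mean, so it discards the variance.

The price of keeping the variance depends on how concentrated the sojourn time $T$ in $S_D$ can be. Aldous and Shepp [1] proved that the absorption time of a continuous time Markov chain with $n$ transient states satisfies

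$$(\mathrm E T)^2\le n\operatorname{Var}T, \tag{1}$$

with equality for the Erlang distribution. O'Cinneide [11] strengthened this to a majorization result. Recent work treats matrix exponential distributions of a given order [3] and random walks on graphs [4]. These results do not apply to $S_D$, which has infinitely many states and whose sojourn time usually has no rational Laplace transform.

A related combinatorial result is that shortest paths between zero counter configurations of a one-counter system with $m$ control states have length $O(m^2)$ [5, 6]. It does not bound the variance, because the typical trajectory of a Markov chain can be arbitrarily longer than the shortest one. To our knowledge, even for quasi-birth-death (QBD) processes, no bound on $(\mathrm ET)^2/\operatorname{Var}T$ in terms of the number of phases alone was known.

We determine this bound asymptotically, including its constant. For a fixed bound $b$ on the upward jumps and the entrance level, (1) holds with $(b/4+o(1))m^2$ in place of $n$, uniformly in all transition rates, and the constant $b/4$ cannot be lowered. This gives the worst case size of a variance preserving compression for MDPs with one decision state and a constant reward rate in $S_D$.

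Section 2 presents the example that attains the constant. Section 3 states the main theorem and develops the tools. Section 4 shows that a process with a highly concentrated sojourn time stays at levels of order $m$, and Section 5 completes the proof by counting the states it visits. Section 6 applies the result to MDP compression.

## 2 A motivating example

The following process is a variant of a known one-counter system [5, Example 2.4], see also [7]. Its states are pairs $(n,i)$, where $n$ is the level and $i\in\{1,\dots,m\}$ is the phase. Let $p=\lfloor m/2\rfloor$. Each state has a single transition, with rate 1:

$$
\begin{aligned}
(n,i)&\to(n+b,\,i+1) &&\text{for } i\le p,\\
(n,i)&\to(n,\,i+1) &&\text{for } p<i<m,\\
(n,m)&\to(n-1,\,p+1).
\end{aligned}
$$

Starting from $(b,1)$, the process climbs to level $b(p+1)$ in $p$ transitions, and then needs $m-p$ transitions to descend each level. The time to reach level 0 is therefore Erlang distributed with order

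$$p+b(p+1)(m-p)\ \ge\ b\lfloor m^2/4\rfloor+m. \tag{2}$$

By (1), no finite chain with fewer states has the same mean and variance. For $m=1$ the order is $b$, so for M/G/1-type processes some restriction on the upward jumps is unavoidable.

The example spends half of its phases on climbing. A general process can climb arbitrarily high by repeating phases, and the random time it spends on the way can be negatively correlated with the time needed to descend. We show that asymptotically nothing is gained by this.

## 3 Theoretical background

### 3.1 Level homogeneous processes

**Definition 3.1.** *The class $\mathcal P(m,b)$ consists of the continuous time Markov chains $X(t)=(Y(t),J(t))$ on $\mathbb Z\times\Phi$, $\Phi=\{1,\dots,m\}$, with the following properties.*

- *The rate of the transition $(n,i)\to(n+k,j)$ does not depend on $n$, and it is zero for $k>b$. The total rate out of each state is finite.*
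- *The initial level satisfies $1\le Y(0)\le b$.*
- *The time $T=\min\{t: Y(t)\le0\}$ has a finite second moment.*

The positive levels form $S_D$, and $T$ is the sojourn time in it. The process is continued after $T$ only for the sake of the analysis. Let

$$N(m,b)=\sup_{X\in\mathcal P(m,b)}\frac{(\mathrm ET)^2}{\operatorname{Var}T}.$$

**Theorem 1.** *For all $m$ and $b$ we have $N(m,b)\ge b\lfloor m^2/4\rfloor+m$. For fixed $b$ and $m\to\infty$,*

$$N(m,b)=\Big(\frac b4+o(1)\Big)m^2 .$$

**Remark.** *Unused phases can be added, so $N(m,b)$ is non-decreasing in $m$ and hence finite for every $m$. The example of Section 2 descends one level at a time. Thus the same asymptotics hold within the M/G/1-type processes of $\mathcal P(m,b)$, and for $b=1$ within the QBD processes.*

*A G/M/1-type generator may also contain a level independent rate leading directly to $S_U$. Redirecting it to one extra phase, which descends at a rate tending to infinity, approximates $T$ in $L^2$. The bound $N(m+1,1)$ therefore covers this case.*

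The lower bound is (2). The upper bound is proved at the end of Section 5.

### 3.2 Decomposition by loop erasure

Consider a discrete time Markov chain on a countable set, which starts in a fixed state and almost surely reaches a terminal state. Each step carries a random increment in $\mathbb R$ or $\mathbb R^2$. Given the trajectory, the increments are independent, and the law of each depends only on the endpoints of its step.

Let $v_1$ be the initial state, and let $v_{r+1}$ be the state following the last visit to $v_r$. This defines a path $\gamma=(v_1,\dots,v_{\ell+1})$ of distinct states, ending in a terminal state. We call its $\ell$ steps *skeleton steps*. The other steps form excursions from $v_r$ to $v_r$ that avoid $v_1,\dots,v_{r-1}$.

The following decomposition is standard. It was used for hitting times by Norris, Peres and Zhai [10] and by Chiclana and Peres [4].

**Lemma 1.** *Given $\gamma$, and on an extended probability space, the sum of the non-skeleton increments is $Z(1)$, where*

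$$Z(u)=\sum_{r=1}^{\ell}Z_r(uE_r). \tag{3}$$

*Here the $E_r$ are exponential with mean 1, and $Z_r$ is a compound Poisson process whose jumps on $[0,E_r]$ are the total increments of the excursions from $v_r$. All the $Z_r$, the $E_r$ and the skeleton increments are conditionally independent.*

*Suppose that the first coordinate is time, and that each step begins with an independent exponential holding time whose rate depends only on the current state. Then the holding times in $v_r$ that begin its excursions and its skeleton step can be represented instead by a constant drift of $Z_r$.*

*Proof.* Trajectories with a given $\gamma$ correspond bijectively to $\ell$ finite sequences of excursions, and their probabilities factorize. Hence these sequences are independent, and the $r$th one consists of a geometric number of i.i.d. excursions. Write $(1-p_r)p_r^k$ for the probability of $k$ excursions. This is also the law of the number of points in $[0,E_r]$ of a Poisson process with rate $p_r/(1-p_r)$. Given that there are $k$ points, the $k+1$ gaps are i.i.d. exponential with rate $1/(1-p_r)$. A constant multiple of the gaps therefore represents the holding times. □

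The first consequence is a localized form of (1).

**Lemma 2.** *Let $X\in\mathcal P(m,b)$ and let $\mathcal A$ be a finite set of states. Let $T_{\mathcal A}$ be the time spent in $\mathcal A$ before $T$, and $V$ the number of distinct states of $\mathcal A$ visited before $T$. Then*

$$(\mathrm ET_{\mathcal A})^2\le \mathrm EV\cdot\operatorname{Var}T .$$

*Proof.* Apply Lemma 1, with drift, to the chain of successive visits to $\mathcal A$, terminated at $T$, with the elapsed times as increments. Put $\ell=0$ if $\mathcal A$ is not visited, so that $\ell\le V$ always.

Condition on $\gamma$ and on the trajectory up to the first visit to $\mathcal A$, and let $c_r$ be the mean of $Z_r(1)$. Since $T_{\mathcal A}\le Z(1)$, the conditional mean of $T_{\mathcal A}$ is at most $\sum c_r$. Since $\mathrm E[Z_r(E_r)\mid E_r]=c_rE_r$, the conditional variance of $T$ is at least $\sum c_r^2$. By the Cauchy–Schwarz inequality,

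$$(\mathrm ET_{\mathcal A})^2\le\Big(\mathrm E\sum_r c_r\Big)^2\le \mathrm E\ell\cdot\mathrm E\sum_r c_r^2\le \mathrm EV\cdot\operatorname{Var}T.\qquad □$$

The second consequence is that a small share of the excursions can be removed, even with a biased choice, without making rare events likely. For increments in $\mathbb R^2$ and an integer $K\ge4$, define the *pieces*

$$(\theta_k,\xi_k)=Z(k/K)-Z((k-1)/K),\qquad k=1,\dots,K.$$

Let $\kappa$ maximize $\xi_k$, with ties broken by independent uniform labels. Let $\kappa'$ be uniform among the other indices. Let $Z'$ be $Z(1)$ minus the pieces $\kappa$ and $\kappa'$, and let $\Gamma$ consist of $\gamma$ and the skeleton increments.

**Lemma 3.** *For every measurable set $\mathcal B$ and every $\ell_0$,*

$$\Pr\big((\Gamma,Z')\in\mathcal B,\ \ell\le\ell_0\big)\le 2e^{2\ell_0/K^2}\Pr\big((\Gamma,Z(1))\in\mathcal B\big)^{1/4}.$$

*Proof.* Condition on $\Gamma$, write $\mathcal B$ also for the corresponding section, and let $\eta=2/K$. Given the $E_r$, the pieces are i.i.d.

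Let $U$ be the probability that piece 1 beats pieces $3,\dots,K$, given these pieces, their labels and the $E_r$. Then $U$ is distributed as the minimum of $K-2$ uniform variables, so $K^2\mathrm EU^2=2K/(K-1)\le3$. By symmetry and the Cauchy–Schwarz inequality,

$$\Pr(Z'\in\mathcal B)\le K\,\mathrm E\Big[U;\ \sum_{k\ge3}(\theta_k,\xi_k)\in\mathcal B\Big]\le\sqrt{3\Pr(Z(1-\eta)\in\mathcal B)}.$$

The density of the law of $(1-\eta)E_r$ with respect to that of $E_r$ has second moment $(1-\eta^2)^{-1}\le e^{2\eta^2}$. Hence, again by the Cauchy–Schwarz inequality,

$$\Pr(Z(1-\eta)\in\mathcal B)\le e^{\ell\eta^2}\Pr(Z(1)\in\mathcal B)^{1/2}.$$

Combine the two bounds and average over $\Gamma$ using Jensen's inequality. □

## 4 The height of a concentrated sojourn

### 4.1 Normalization and basic properties

An inequality $(\mathrm ET)^2\le N\operatorname{Var}T$ is preserved by mixing, so it is enough to consider deterministic initial states. In Sections 4 and 5 we fix $b$ and consider such processes of $\mathcal P(m,b)$ along an infinite sequence of values of $m$, scaled in time so that

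$$\mathrm ET=m,\qquad\text{and assume that}\qquad \operatorname{Var}T\le4 .$$

The upper bound of Theorem 1 follows if we prove $\liminf\operatorname{Var}T\ge4/b$ for every such sequence. Inequalities are meant for large $m$, and "w.h.p." means with probability tending to 1.

Let $h(n,i)\in[0,\infty]$ be the mean of $T$ starting from $(n,i)$, with $h(n,i)=0$ for $n\le0$. By level homogeneity, $h$ is non-decreasing in $n$. As in [1], we use the martingale

$$M(t)=\mathrm E[T\mid X(s),\,s\le t]=t\wedge T+h(X(t\wedge T)).$$

Doob's inequality gives

$$\Pr\Big(\sup_t|M(t)-m|>\Lambda\Big)\le4/\Lambda^2. \tag{4}$$

We call a point $(t,n,i)$ *$\Lambda$-good* if $|t+h(n,i)-m|\le\Lambda$. We call it *$\Lambda$-bad* if $t<m-\Lambda$ and it is not $\Lambda$-good. Outside the event in (4), we have $T\ge m-\Lambda$ and all points $(t,X(t))$ with $t\le T$ are $\Lambda$-good. In particular, no point of the trajectory is then $\Lambda$-bad.

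Let $\lambda=\lambda_m\le\log\log m$ be any sequence tending to infinity. "Good" and "bad" without a parameter refer to $\Lambda=\lambda$. The event $\mathcal G=\{\sup_t|M(t)-m|\le\lambda\}$ holds w.h.p. The monotonicity of $h$ implies that

$$\text{if }(t,n,i),\ (t',n',i)\text{ are good and }t<t'-2\lambda,\text{ then }n>n'. \tag{5}$$

Let $H(t)=\max_{s\le t}Y(s)$. Let $\tau$ be an independent exponential time with mean $m$, and let $\omega$ be the trajectory up to $\tau$.

Suppose that $u\le\rho$ are stopping times with $J(\rho)=J(u)$ whenever $\rho<\infty$. On $\{\rho<\tau\}$, *cutting* $[u,\rho]$ produces the trajectory $\omega'$ that follows $\omega$ until $u$ and continues with the increments of $\omega$ after $\rho$. By the strong Markov property, level homogeneity and the memoryless property of $\tau$, every $f\ge0$ satisfies

$$\mathrm E[f(\omega');\ \rho<\tau]\le \mathrm E[f(\omega);\ u<\tau]. \tag{6}$$

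### 4.2 Two ways to shorten a trajectory

The first operation lowers the final level of a high trajectory. The second one saves time while raising the final level only a little. For very high trajectories their combination contradicts (5).

**Lemma 4.** *Let $\Psi\subseteq\Phi$, let $\sigma\le\infty$ be the first time with $J(\sigma)\in\Psi$, let $\zeta=\sigma\wedge\tau$, and let $K\ge4$. There are random variables $\theta,\xi\ge0$ with*

$$\xi\ge\frac{H(\zeta)-b(m-|\Psi|+1)}{K}$$

*such that, for every measurable $\mathcal B$,*

$$
\begin{aligned}
&\Pr\big((\zeta-\theta,\,Y(\zeta)-\xi,\,H(\zeta)-\xi,\,J(\zeta))\in\mathcal B\big)\\
&\qquad\le 2e^{2m/K^2}\Pr\big((\zeta,Y(\zeta),H(\zeta),J(\zeta))\in\mathcal B\big)^{1/4}.
\end{aligned}
$$

*Proof.* If $J(0)\in\Psi$, take $\theta=\xi=0$. Otherwise, observe the phase at time 0 and at each time before $\zeta$ when the level exceeds its previous maximum. Add a final step, ending at $\zeta$, to a terminal state that records $J(\zeta)$. With the changes of time and level as increments, this chain is of the kind considered in Section 3.2, and $\ell\le m-|\Psi|$. We use Lemma 1 without drift.

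Every step raises the level by at most $b$, and every step except the final one has non-negative increments. Therefore the pieces are non-negative and $\sum\xi_k\ge H(\zeta)-b-b\ell$. The difference $H(\zeta)-Y(\zeta)$ is the negative part of the final level increment, so it is determined by $\Gamma$. Take $(\theta,\xi)=Z(1)-Z'$ and apply Lemma 3. □

**Lemma 5.** *Let $d(H)=H/(4\sqrt m)+\lambda^6\sqrt m$. W.h.p., if $\tau<m-\lambda$, then there is a good point $(t,n,J(\tau))$ with*

$$t<\tau-2\lambda\qquad\text{and}\qquad n\le Y(\tau)+d(H(\tau)).$$

*Proof.* Write $d=d(H(\tau))$. Let $\mathcal F$ be the event that $\mathcal G$ holds, $m/\lambda\le\tau<m-\lambda$, and there is no such point. It suffices to show that $\Pr(\mathcal F)\to0$.

Divide $[0,\tau)$ into *windows* by an independent Poisson process of rate 1. We regard its points as part of $\omega$, and (6) remains valid. An *entry* is the first moment at which a given phase occurs in a given window. Let $W=W(\omega)$ be the number of entries and $W_0=\lambda^2m^{3/2}$.

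*Case 1: $W>W_0$.* For a time $u$, let $\rho(u)$ be the first time $t\ge u+3\lambda$ with $J(t)=J(u)$. Call $u<\tau$ *suitable* if $\rho(u)<\tau$ and $Y(u)-Y(\rho(u))\le d$.

We first show that few entries are unsuitable on $\mathcal F$. Let $u_1<u_2<\cdots$ be unsuitable times with the same phase and with gaps larger than $3\lambda$. Whenever $u_{k+2}$ exists, we have $\rho(u_k)\le u_{k+1}<u_{k+2}-2\lambda$, so (5) gives

$$Y(u_{k+2})<Y(\rho(u_k))<Y(u_k)-d .$$

All these levels lie in $[1,H(\tau)]$, so the sequence has at most $2(H(\tau)/d+1)\le10\sqrt m$ terms. Thus the unsuitable times of each phase are covered by at most $10\sqrt m$ intervals of length $6\lambda$.

These intervals depend only on $X$ and $\tau$, so each meets at most $1+6\lambda$ windows on average. The expected number of unsuitable entries on $\mathcal F$ is therefore $O(\lambda m^{3/2})=o(W_0)$.

Now choose an entry $u$ uniformly, and cut $[u,\rho(u)]$ if $\rho(u)<\tau$. The $k$th entry is a stopping time, and cutting does not increase $W$. Summing (6) over $k$ with $f=\mathbf 1\{\text{the endpoint is bad}\}/W$ shows that the cut produces a bad endpoint with probability at most

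$$\sum_k\mathrm E[f(\omega);\ k\le W]=\Pr\big((\tau,X(\tau))\text{ is bad}\big)\le4/\lambda^2.$$

On $\mathcal F$, cutting at a suitable entry always produces a bad endpoint. Hence $\Pr(\mathcal F,\,W>W_0)\to0$.

*Case 2: $W\le W_0$.* Apply Lemma 1, with drift, to the chain of pairs (window number, phase). Its steps are the transitions of $X$, the window changes and the termination at $\tau$. Its increments are the changes of time and level. Then $\ell\le W$, the phase $J(\tau)$ is determined by $\gamma$, and $\sum\theta_k=\tau$. Take $K=\lfloor m/\lambda^3\rfloor$ pieces.

Let $Q$ be the sum of the squares of the time components of the jumps of $Z$ on $[0,1]$. The excursions are disjoint and each lies inside a window. So $Q$ is at most the sum of the squared window lengths, and $\mathrm EQ\le2m$.

Given $\Gamma$, the $E_r$ and the unordered jumps of $Z$, these jumps fall into the pieces independently and uniformly. Under this conditioning, $\theta_k$ has mean $\tau/K$ and variance at most $Q/K$. On $\{\tau\ge m/\lambda\}$ we have $\tau/(2K)>2\lambda$, so Chebyshev's inequality gives

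$$\Pr(\tau\ge m/\lambda,\ \theta_{\kappa'}\le2\lambda)\le\frac K{K-1}\cdot\frac{4K\lambda^2\,\mathrm EQ}{m^2}=O(1/\lambda).$$

On $\mathcal F\cap\{W\le W_0\}$ we have $Y(\tau)\ge1$, and hence $\sum\xi_k\ge-s$, where $s=2bW_0$. The non-negative numbers $\xi_\kappa-\xi_k$ have average at most $\xi_\kappa+s/K$, so at least half of them are at most twice this value. With conditional probability at least $(K/2-1)/(K-1)\ge1/3$, the choice of $\kappa'$ therefore gives

$$\xi_\kappa+\xi_{\kappa'}\ge-2s/K\ge-\lambda^6\sqrt m .$$

If also $\theta_{\kappa'}>2\lambda$, then on $\mathcal F$ the point

$$(\tau-\theta_\kappa-\theta_{\kappa'},\ Y(\tau)-\xi_\kappa-\xi_{\kappa'},\ J(\tau))$$

is bad. By Lemma 3 and (4), the probability that it is bad and $\ell\le W_0$ is at most $2e^{2W_0/K^2}(4/\lambda^2)^{1/4}=o(1)$. Hence $\Pr(\mathcal F,\,W\le W_0)\to0$. □

**Lemma 6.** *W.h.p., if $\tau<m-\lambda$, then $H(\tau)\le\lambda^7m$. For every fixed $\varepsilon\in(0,1)$, w.h.p. $H((1-\varepsilon)m)\le\lambda^7m$, and there is a constant $C$ such that, for all large $m$,*

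$$\Pr\big(H((1-\varepsilon)m)>Cm\big)\le\varepsilon .$$

*Proof.* Use Lemma 4 with $\Psi=\emptyset$ and $K=\lceil\sqrt m\rceil$. The assertion of Lemma 5 depends only on $(\tau,Y(\tau),H(\tau),J(\tau))$, so w.h.p. it also holds for the modified quadruple. If $\tau<m-\lambda$ and $H(\tau)>\lambda^7m$, then

$$\xi\ge H(\tau)/(2\sqrt m)\ge d(H(\tau))\ge d(H(\tau)-\xi).$$

We obtain a good point $(t,n,J(\tau))$ with $t<\tau-2\lambda$ and $n\le Y(\tau)$. On $\mathcal G$ this contradicts (5), which proves the first claim.

The second claim follows because $\tau$ is independent of $X$ and lies in $((1-\varepsilon)m,\,m-\lambda)$ with probability bounded away from zero.

If the third claim failed, there would be a subsequence $m_k$ with $\log\log m_k\ge k$ and $\Pr(H((1-\varepsilon)m_k)>km_k)>\varepsilon$. This contradicts the second claim for $\lambda_{m_k}=k^{1/7}$. □

## 5 The number of visited states

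By Lemma 2, it remains to find a set of states which carries almost all of the time, and in which the process visits at most about $bm^2/4$ states. We single out the phases that are visited on a positive fraction of $m$ levels. We then show that the number of these levels is limited by the height that the other phases provide.

From now on $\lambda=\log\log m$ and $w_0=\lceil\lambda^7\sqrt m\rceil$. Fix $\varepsilon\in(0,1/4)$ and $\delta\in(0,1)$, and take $C\ge2b$ from Lemma 6. Let

$$\mathcal A=\{(n,i):\ 1\le n\le Cm,\ h(n,i)\ge2\varepsilon m\}.$$

Let $V_i$ be the number of states of $\mathcal A$ with phase $i$ visited before $T$, and let

$$\Psi=\{i\in\Phi:\ \mathrm EV_i\ge\delta m\}.$$

On $\mathcal G$, every visit to $\mathcal A$ before $T$ occurs before time $(1-\varepsilon)m$. All error terms below are uniform in the phases and states concerned, but may depend on $b,\varepsilon,\delta$ and $C$.

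### 5.1 Returns to the phases of $\Psi$

**Lemma 7.** *There are an integer $D$ and a constant $c>0$ such that the following hold for the process started in any phase $i\in\Psi$, and not stopped at $T$.*

*(a) The probability that at some time $t\le\varepsilon m/4$ it is in phase $i$, at least $w_0$ levels above its initial level, is $o(1)$.*

*(b) Let $w\in[w_0,m/\lambda]$ be an integer. With probability at least $c$, at some time $t\le Dw$ it is in phase $i$, between $w$ and $Dw$ levels below its initial level.*

*Proof.* (a) Let $q$ be the probability in question. In the original process, let $u$ be the first visit to phase $i$. Since $V_i\le Cm$, we have $\Pr(u\le(1-\varepsilon)m)\ge\delta/C-o(1)$. Let $\rho$ be the first later time in phase $i$ with $Y(\rho)\ge Y(u)+w_0$. The event

$$u\le(1-\varepsilon)m,\qquad \rho\le u+\varepsilon m/4,\qquad(1-\varepsilon/2)m<\tau<m-\lambda$$

has probability at least a positive constant times $q$.

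On this event, cut $[u,\rho]$. By (6), the cut trajectory satisfies the assertion of Lemma 5 and the first assertion of Lemma 6, except with probability $o(1)$. This yields a good point $(t,n,J(\tau))$ with $t<\tau-2\lambda$ and

$$n\le Y(\tau)-w_0+d(\lambda^7m)\le Y(\tau).$$

On $\mathcal G$ this contradicts (5), so $q=o(1)$.

(b) Divide the levels in $[1,Cm]$ into at most $2Cm/w$ cells of $w$ consecutive levels. For each cell, mark the time and level of the first visit before $T$ to a state of $\mathcal A$ with phase $i$ in that cell. There are at least $V_i/w$ marks, so the expected number of marks on $\mathcal G$ is at least $\delta m/(2w)$.

Divide the time-level rectangle $[0,m]\times[1,Cm]$ into boxes of duration $Dw$ and height $D$ cells. On $\mathcal G$, by (5), the marks in each even column are lower than those in all earlier even columns. The number of non-empty boxes in even columns is thus at most the number of rows plus the number of columns. The same holds for odd columns, so at most $4Cm/(Dw)$ boxes are non-empty.

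Call a mark *successful* if it is followed within time $Dw$ by a visit to phase $i$ at a level distance in $[w,Dw]$. Comparison with the last mark of a box shows that at most three marks in each box are unsuccessful. For $D=\lceil48C/\delta\rceil$, the expected number of successful marks is therefore at least $\delta m/(4w)$.

By the strong Markov property, each mark succeeds with the same conditional probability, which must then be at least $\delta/(8C)$. By (a), upward displacements contribute $o(1)$ to this probability. We can take $c=\delta/(16C)$. □

We call the trajectory up to the first time described in (b) a *$w$-cycle*, and its loss of level its *drop*. If a $w$-cycle with some property occurs with probability $c'$, then $r$ such cycles occur in succession with probability $(c')^r$.

Call a state $x=(n,i)$ *regular* if

$$i\in\Psi,\qquad n\le\lambda^7m,\qquad\varepsilon m\le h(x)\le2m,\qquad\operatorname{Var}_xT\le\lambda,$$

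where the subscript denotes the initial state. For regular $x$, Doob's inequality gives

$$\Pr\nolimits_x\Big(\sup_t|M(t)-h(x)|>m^{1/4}\Big)\le\lambda/\sqrt m. \tag{7}$$

Forcing $\lambda^{O(1)}$ successive cycles costs only a factor $m^{-o(1)}$ in probability, which is much larger than the bound in (7). The next two lemmas use this to determine the shape of $h$.

**Lemma 8.** *Every regular $x=(n,i)$ satisfies $h(n,i)-h(n-Dw_0,i)\ge m^{1/2-o(1)}$.*

*Proof.* Let $\Delta(k)=h(n,i)-h(n-k,i)$ and $G(w)=\Delta(Dw)+m^{1/4}$. Suppose that the process starts from $x$, the event in (7) does not occur, and $X(t)=(n-k,i)$ with $k\ge0$. If $t<T$, which is the case for $t\le\varepsilon m/2$, then $|t-\Delta(k)|\le m^{1/4}$. If $t\ge T$, then $\Delta(k)\le h(x)\le t+m^{1/4}$.

For an integer $w\in[w_0,m/\lambda]$, a $w$-cycle of duration at most $G(w)$ therefore occurs with probability at least $c/2$. Let $a\le\lambda^{10}$ be a positive integer. Then $Da$ such cycles occur in succession with probability $m^{-o(1)}$, so this can happen outside the event in (7). Their total drop is at least $Daw$, which gives $\Delta(Daw)\le Da\,G(w)+m^{1/4}$. Consequently,

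$$G(aw)\le3Da\,G(w).$$

Starting from $w_0$, multiply $w$ by $\lceil\lambda\rceil$ as long as the result is at most $m/\lambda$, and then once by $\lfloor\lambda^{10}\rfloor$. After $r=o(\log m)$ multiplications we reach some $w^*\in[\lambda^7m,\lambda^9m]$. Since $w^*\ge n$,

$$\varepsilon m\le h(x)\le G(w^*)\le(3D)^r\,\frac{w^*}{w_0}\,G(w_0)\le m^{1/2+o(1)}G(w_0).$$

Subtracting $m^{1/4}$ from $G(w_0)$ gives the claim. □

**Lemma 9.** *Let $T_k=\min\{t:Y(t)\le k\}$. For each $i\in\Psi$ there is a number $a_i\in[0,D]$ with the following property. If $x=(n,i)$ is regular and $0\le k\le n\le Cm$, then, starting from $x$, w.h.p.*

$$\big|T_k-(h(x)-a_ik)^+\big|\le m/\sqrt\lambda .$$

*Moreover,*

$$h(n-k,i)=(h(x)-a_ik)^++o(m). \tag{8}$$

*Proof.* Let $w=\lfloor m/\lambda\rfloor$ and $s=m/\sqrt\lambda$. By Lemma 7(b) and the pigeonhole principle, there are $t_0\in[0,Dw]$ and $k_0\in[w,Dw]$ such that, with probability at least $c/(D\lambda+1)^2$, a $w$-cycle occurs with duration in $[t_0,t_0+w/\lambda]$ and drop in $[k_0,k_0+w/\lambda]$. Set $a_i=t_0/k_0$.

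For $r=O(\lambda)$, the process begins with $r$ such cycles with probability $m^{-o(1)}$. On this event, let $t$ be their total duration, and let $\tilde T$ be the further time needed to fall by at least $n-k$ levels. Then $\tilde T$ is independent of the cycles and has the law of $T_k$. For both choices of $r$ below, $t=a_ik+O(m/\lambda)=a_ik+o(s)$.

First take the smallest $r$ with $rk_0\ge k$. The total drop is at least $k$, so $T\le t+\tilde T$. By (7),

$$m^{-o(1)}\Pr\nolimits_x\big(T_k<h(x)-a_ik-s/2\big)\le\lambda/\sqrt m .$$

Next suppose that $a_ik\le h(x)-s/4$, and take the largest $r$ with $r(k_0+w/\lambda)\le k$. The total drop is at most $k$. Outside the event in (7) we have $T>t$, and hence $T\ge t+\tilde T$. Thus

$$m^{-o(1)}\Pr\nolimits_x\big(T_k>h(x)-a_ik+s/2\big)\le\lambda/\sqrt m .$$

If instead $a_ik>h(x)-s/4$, let $k'$ be the largest integer with $a_ik'\le h(x)-s/4$. Then w.h.p. $T_k\le T_{k'}\le s$. This proves the first claim.

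Equation (8) follows by taking expectations, since $\mathrm E_xT_k=h(n-k,i)$, $T_k\le T$ and $\mathrm E_xT^2=O(m^2)$. □

### 5.2 Proof of Theorem 1

We show that for each $j\in\Psi$, w.h.p.,

$$V_j\le b(m-|\Psi|)+o(m). \tag{9}$$

Let $\sigma$ be the first time with $J(\sigma)\in\Psi$, and let $\sigma'\ge\sigma$ be the first visit to a state of $\mathcal A$ with phase $j$. We work on $\mathcal G\cap\{\sigma'<T\}$, since $V_j=0$ if $\sigma'\ge T$. Events of probability $o(1)$ are discarded as we proceed. Write $x=X(\sigma)=(n,i)$ and $x'=X(\sigma')=(n',j)$.

We have $\sigma\le\sigma'\le(1-\varepsilon)m$ and $2\varepsilon m\le h(x')\le h(x)+2\lambda\le m+3\lambda$. Lemma 6 gives $n\le\lambda^7m$. By the law of total variance, $\mathrm E[\operatorname{Var}_{X(\sigma)}T;\ \sigma<T]\le4$, and likewise for $\sigma'$. Markov's inequality now shows that w.h.p. both $x$ and $x'$ are regular.

*Step 1: the entrance level.* We claim that w.h.p.

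$$n\le b(m-|\Psi|+1)+m/\lambda. \tag{10}$$

Apply Lemma 4 with $K=\lfloor\sqrt m/\lambda^9\rfloor$. If (10) fails and $\tau>m$, then $\zeta=\sigma$ and $\xi\ge\lambda^8\sqrt m\ge Dw_0$. By Lemma 8,

$$\sigma-\theta+h(n-\xi,i)\le m+\lambda-m^{1/2-o(1)},$$

so the point $(\sigma-\theta,n-\xi,i)$ is $m^{1/4}$-bad. By Lemma 4 and (4), this has probability at most $e^{O(\lambda^{18})}m^{-1/8}=o(1)$. The event $\{\tau>m\}$ is independent of $X$ and has probability $1/e$, so (10) follows. In particular $n\le Cm$, and Lemma 9 applies to both $x$ and $x'$.

*Step 2: equality of the slopes.* Taking $k=n$ in (8) gives $h(x)\le a_in+o(m)$, and similarly $h(x')\le a_jn'+o(m)$. Hence $a_i,a_j\ge\varepsilon/(2C)$, and both $n$ and $n'$ exceed $k=\lfloor\varepsilon m/(2D)\rfloor$.

By Lemma 9 and the strong Markov property, the first time after $\sigma$ at which $Y\le k$ is w.h.p. $m-a_ik+o(m)$. This is later than $\sigma'$, because $a_ik\le\varepsilon m/2$. It is therefore also the first such time after $\sigma'$, which is w.h.p. $m-a_jk+o(m)$. Thus $a_j=a_i+o(1)$.

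*Step 3: counting the levels.* If $(n'-l,j)\in\mathcal A$ with $l\ge0$, then (8) gives

$$a_jl\le h(x')\le h(x)+2\lambda\le a_in+o(m),$$

so $l\le n+o(m)$ by Step 2. By (5), any visit before $T$ to a state of $\mathcal A$ with phase $j$ above level $n'$ occurs by time $\sigma'+2\lambda$. By Lemma 7(a), w.h.p. all these visits are below level $n'+w_0$. Hence $V_j\le n+o(m)$, and (10) gives (9).

Since $V_j\le Cm$ always, (9) also holds in expectation, uniformly in $j\in\Psi$. The total number $V$ of visited states of $\mathcal A$ therefore satisfies

$$\mathrm EV\le b|\Psi|(m-|\Psi|)+\delta m^2+o(m^2)\le\Big(\frac b4+\delta+o(1)\Big)m^2 .$$

On $\mathcal G\cap\{H((1-\varepsilon)m)\le Cm\}$, the process stays in $\mathcal A$ throughout $[0,(1-3\varepsilon)m]$. So $\mathrm ET_{\mathcal A}\ge(1-3\varepsilon)(1-\varepsilon-o(1))m$, and Lemma 2 yields

$$\liminf\operatorname{Var}T\ge\frac{(1-3\varepsilon)^2(1-\varepsilon)^2}{b/4+\delta}.$$

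Letting $\varepsilon,\delta\to0$ gives $\liminf\operatorname{Var}T\ge4/b$. Together with (2), this proves the theorem. □

## 6 Variance preserving compression of MDPs

Let $S_U$ consist of one state. A decision is a pair $(u,r)$, where $u>0$ is the mean of the exponential holding time in this state and $r\in\mathbb R$ is the reward rate there. On leaving $S_U$, the process enters $S_D$ according to a fixed distribution. It returns after time $T$, having collected reward $R$. As in [9], policies are stationary and deterministic, so here a policy is a single decision.

Let $g$ be the mean reward rate and $v$ the variance constant in the central limit theorem for the accumulated reward. For a regenerative process with cycle length $T_c$ and cycle reward $R_c$, these are $g=\mathrm ER_c/\mathrm ET_c$ and $v=\operatorname{Var}(R_c-gT_c)/\mathrm ET_c$ [2, Chapter VI]. Using $(r-g)u=-\mathrm E(R-gT)$, we get

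$$g=\frac{ru+\mathrm ER}{u+\mathrm ET},\qquad v=\frac{(r-g)^2u^2+\operatorname{Var}(R-gT)}{u+\mathrm ET}=\frac{\mathrm E(R-gT)^2}{u+\mathrm ET}. \tag{11}$$

**Definition 6.1.** *A second order compression of $S_D$ is a finite set of transient states, with decision independent transition rates, reward rates and entrance distribution, that has the following property. For every finite set of decisions and every $\beta\ge0$, substituting it for $S_D$ leaves the decisions maximizing $g-\beta v$ unchanged.*

**Theorem 2.** *Let $S_U$ have one state, and let $S_D$ be given by a process of $\mathcal P(m,b)$ with a constant reward rate. Put $\nu=(\mathrm ET)^2/\operatorname{Var}T$. Every second order compression of $S_D$ has at least $\nu$ states, and there is one with at most $\max(2,\lceil\nu\rceil)$ states.*

*The worst case over $\mathcal P(m,b)$ of the minimal number of states is at least $b\lfloor m^2/4\rfloor+m$. For fixed $b$ and $m\to\infty$ it is $(b/4+o(1))m^2$.*

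**Remark.** *If only $\beta=0$ is required, $S_D$ can be eliminated altogether [9]. The lower bound allows the compressed model to use arbitrary reward rates, so the lost variance cannot be restored by modifying the rewards.*

*Proof.* Let $T'$ and $R'$ be the sojourn time and the reward in a second order compression. Two-element decision sets show that, for each $\beta$, the two models order all decisions in the same way.

For $\beta=0$, by (11), the level sets of $g$ in the $(u,ru)$ half-plane lie on the lines through $(-\mathrm ET,-\mathrm ER)$. They determine this point, so $\mathrm ET'=\mathrm ET$ and $\mathrm ER'=\mathrm ER$. The two models therefore have the same $g$.

For $\beta=1$ and fixed $u$, the value $g$ runs through $\mathbb R$ as $r$ does. The criterion $g-v$ is a strictly concave quadratic function of $g$, with its maximum at

$$g=\frac{(u+\mathrm ET)/2+\mathrm E(RT)}{\mathrm ET^2}.$$

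This maximizer must be the same in the two models for every $u$, so $\mathrm E(T')^2=\mathrm ET^2$. By (1), the compression has at least $\nu$ states.

Conversely, let $n=\max(2,\lceil\nu\rceil)$ and $\mu=\mathrm ET$. Consider $n$ exponential stages in series with means $s,\dots,s,\mu-(n-1)s$, where $0<s\le\mu/n$. Their sum has mean $\mu$, and its squared coefficient of variation takes every value in $[1/n,1)$. Mixtures of two exponential distributions give every value in $[1,\infty)$. So the first two moments of $T$ can be matched with at most $n$ states. Giving these states the constant reward rate of $S_D$ preserves both quantities in (11).

The worst case bounds follow from (2) and Theorem 1. □

## 7 Conclusions

For a fixed bound $b$ on the upward jumps and the entrance level, the sojourn time in a level homogeneous subset with $m$ phases can be as concentrated as that of a finite chain with about $bm^2/4$ states, and asymptotically no more so. With one decision state and a constant reward rate in the subset, this is also the worst case number of states needed to extend the compression of [9] to the mean-variance criterion.

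The result is asymptotic, and we have not determined whether $N(m,1)=\lfloor m^2/4\rfloor+m$ for every $m$. The upper bound of Theorem 2 also does not cover state dependent rewards in $S_D$ or several return states in $S_U$. For the latter, the natural next step is a version of Theorem 1 conditioned on the return state.
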